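# On fitting linear regression models when most observations are noise: a sharp threshold for polynomial estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression with $d$ standard Gaussian predictors when an unknown subset of about $n_0$ of the $n$ observations follows the model, and the other responses are independent of the predictors. The coefficient vector has a uniformly random direction, and the signal-to-noise ratio and the law of the noise responses are known. As $d\to\infty$ with $n_0/n\to0$ and $n_0^2/(nd)\to\alpha$, we construct a linear-time estimator whose test error follows a scalar recursion. When the recursion converges to a stable interior fixed point, we prove that polynomials in the predictors cannot improve on that point, even if their degree is a small multiple of $d$.

If noise responses have the same law as genuine ones, polynomials of bounded degree attain this bound. When, in addition, the genuine observations are error-free, the unexplained fraction of the signal is $(1+\sqrt{1-4\alpha})/2$ for $\alpha<1/4$ and zero for $\alpha>1/4$, although exhaustive search succeeds on both sides. For these matched responses, a jump occurs exactly when the signal-to-noise ratio exceeds 8. At or below that ratio our estimator is asymptotically optimal among all estimators.

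*Keywords:* Approximate message passing; Low-degree polynomials; Noise observations; Phase transition; Shrinkage.

## 1 Introduction

A dataset can contain irrelevant columns and irrelevant rows. The cost of irrelevant columns is the subject of the large literature on sparsity. Ullah and Welsh (2024) put the two kinds of noise side by side. They showed that both shrink the least squares estimator towards zero, and that noise observations can make the best ridge parameter negative. They concluded that the analyst's main task is to choose the right amount of shrinkage.

Their analysis describes what noise observations do to least squares and ridge regression. We ask how much of the damage other methods can avoid. The question is sharpest when noise observations greatly outnumber genuine ones and cannot be recognised from their responses, as happens when records are linked incorrectly.

### 1.1 Our setting

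Let $\theta$ be uniform on the unit sphere of $\mathbb R^d$, let $0<\rho\le1$, and put $\sigma^2=1-\rho^2$. Given $\theta$, the observations $(x_i,y_i)$, $i=1,\dots,n$, are independent, with $x_i\sim N(0,I_d)$. With probability $\nu$ an observation is *genuine*:
$$y_i=\rho\,x_i^T\theta+\sigma e_i,\qquad e_i\sim N(0,1).$$
Otherwise it is *noise*, and $y_i$ is drawn from a fixed law $Q$ independently of $x_i$. We know $\rho$, $\nu$ and $Q$, but not which observations are genuine. Write $X$ for the design matrix and $n_0=\nu n$. The signal-to-noise ratio is $S=\rho^2/\sigma^2$.

Ullah and Welsh set the noise responses to zero and suggest $Q=N(0,\sigma^2)$ as an alternative. We allow any $Q$. We call $Q=N(0,1)$ the *matched* case, because noise and genuine responses then have the same law.

The test error of $\rho\,x^T\hat\theta$ at a new genuine observation is $\sigma^2+\rho^2R(\hat\theta)$, where
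$$R(\hat\theta)=\mathrm E\|\hat\theta-\theta\|^2 .$$
Thus $R$ is the unexplained fraction of the signal, and the null model has $R=1$. We take limits with
$$d\to\infty,\qquad \nu\to0,\qquad \frac{n\nu^2}{(1-\nu)d}\to\alpha\in(0,\infty).\tag{1}$$
There is no restriction on how fast $\nu$ tends to zero.

Let $\mathcal P_D$ be the class of estimators whose coordinates are polynomials of degree at most $D$ in the entries of $X$. Their coefficients may be arbitrary measurable functions of the responses. The least error in such a class is a standard proxy for what efficient algorithms can achieve (Schramm and Wein 2022).

### 1.2 Our results

We obtain three sets of results under (1).

1) A scalar recursion, depending on $\alpha$, $\rho$ and $Q$, has a limit $m$. For every $\varepsilon>0$, a linear-time estimator has limiting error at most $1-m+\varepsilon$. In the matched case this estimator can be a polynomial of bounded degree, and for small $\varepsilon$ it beats every rescaling of a ridge estimator with nonnegative penalty.

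The estimator is a form of approximate message passing (Bayati and Montanari 2011; Rangan 2011). For fixed $\nu$ and $n/d$, our model is a generalized linear model, whose Bayes error was found by Barbier et al. (2019). Our recursion is the formal small-$\nu$ limit of the one in that theory. Since $n/d\to\infty$ under (1), we give a direct proof.

2) Our main result is the matching lower bound. If $m$ is a stable interior fixed point, then for every $\varepsilon>0$ there is $c>0$ such that every estimator in $\mathcal P_{cd}$ has limiting error at least $1-m-\varepsilon$. In the matched case with $\sigma=0$, this locates a threshold at
$$n_0=\tfrac12\sqrt{nd}.$$
Below it, these polynomials leave more than half the signal unexplained. Above it, their error can be made arbitrarily small.

Computational limits for contaminated responses have been studied by Diakonikolas et al. (2025) and Compton and Schramm (2026) for additive contamination, and by Diakonikolas et al. (2026) for adversarial contamination. Those results concern orders of magnitude. The closest results with exact constants that we know come from other models. Montanari and Wein (2025) showed that polynomials of constant degree cannot beat message passing in rank-one matrix estimation. Sohn and Wein (2025) found the exact onset of nontrivial estimation for degrees up to a small power of the dimension. Celentano et al. (2020) treated a bounded number of first-order iterations. Our bound gives the exact error, applies up to a discontinuous transition, and allows degree proportional to $d$.

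3) In the matched case, the error jumps as a function of $\alpha$ if and only if $S>8$. For $S\le8$, no estimator of any kind has limiting error below $1-m$. For large $S$, exhaustive search does far better than polynomials over a range of $\alpha$.

Section 2 illustrates these results, Section 3 states them precisely, and Section 4 discusses their limits. The proofs are in the Supplementary Material that follows.

## 2 Illustrative results

The table gives the limiting value of $R$ in the matched case with $\sigma=0$. The entries are computed from the formulas in Section 3 and are not simulations.

| $\alpha$ | 0.10 | 0.20 | 0.24 | 0.26 | 1.00 |
|---|---|---|---|---|---|
| Best multiple of a ridge estimator (penalty $\ge0$) | 0.909 | 0.833 | 0.806 | 0.794 | 0.500 |
| Best polynomial of degree $cd$, as $c\downarrow0$ | 0.887 | 0.724 | 0.600 | 0 | 0 |
| Exhaustive search | 0 | 0 | 0 | 0 | 0 |

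Just above $\alpha=1/4$, the best rescaling of least squares still misses about 80% of the signal, all of which can be recovered efficiently. Just below, the data determine $\theta$ exactly, but polynomials miss more than half of it.

The gain over rescaling does not require error-free data. With $S=1$ and $\alpha=9/8$, the best multiple of a ridge estimator has error $0.64$, while the optimal error is $0.5$.

## 3 Theoretical results

### 3.1 The estimators

Choose bounded Lipschitz functions $g_t(y,s_1,\dots,s_t)$, $t=0,\dots,T-1$, that are orthonormal when $y\sim Q$ and the $s_j$ are independent standard normal variables. Let $P_t$ project onto the orthogonal complement of $v_1,\dots,v_t$, with $P_0=I$. Compute
$$z_t=\frac1{\sqrt{nd}}\,P_t\sum_{i=1}^n g_t(y_i,x_i^Tv_1,\dots,x_i^Tv_t)\,x_i,\qquad v_{t+1}=\frac{z_t}{\|z_t\|}.\tag{2}$$
The estimator is $\hat\theta=\sum_{j\le T}c_jv_j$. The functions $g_t$ and constants $c_j$ are specified in Section S1 and do not depend on $n$ or $d$. The cost is $O(nd)$ arithmetic operations and function evaluations.

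### 3.2 The test error

Let $h_p$ be the orthonormal Hermite polynomials, let $\Phi$ be the standard normal law, and let $w=d\Phi/dQ$. Define
$$a_p=\rho^{2p}\int h_p^2\,w^2\,dQ,\qquad \xi(t)=\sum_{p\ge1}a_pt^p,\qquad \xi'(t)=\sum_{p\ge1}p\,a_pt^{p-1}.$$
Infinite values are allowed. If $\Phi$ is not absolutely continuous with respect to $Q$, set $\xi'\equiv\infty$. Put
$$m_0=0,\qquad m_{t+1}=\frac{\alpha\xi'(m_t)}{1+\alpha\xi'(m_t)},\qquad m=m(\alpha)=\lim_{t\to\infty}m_t,\tag{3}$$
with $\infty/\infty=1$. The sequence $m_t$ is nondecreasing, so the limit exists.

**Theorem 3.1.** *Assume (1). For every $\varepsilon>0$, there is an estimator of the form (2) with $\limsup R(\hat\theta)\le1-m+\varepsilon$. If $Q=N(0,1)$, the same bound is attained by a polynomial in the data whose degree does not depend on $n$ or $d$.*

**Theorem 3.2.** *Assume (1). Suppose that $m<1$, that $\xi$ converges at some point larger than $m$, and that*
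$$\alpha(1-m)^2\xi''(m)<1.\tag{4}$$
*Then for every $\varepsilon>0$ there is $c>0$ such that*
$$\liminf_{d\to\infty}\ \inf_{f\in\mathcal P_{cd}}R(f)\ \ge\ 1-m-\varepsilon .$$
*This conclusion does not require the condition $\nu\to0$ in (1).*

Condition (4) says that the map in (3) has derivative less than one at $m$. These hypotheses are what we mean by a stable interior fixed point.

### 3.3 Why polynomials cannot do better

The proof of Theorem 3.2 has three steps.

First, the noise observations make the regression problem at least as hard for polynomials as observing the tensors $\theta,\theta^{\otimes2},\dots$ in Gaussian noise. The strengths of these tensors are proportional to $a_1,a_2,\dots$.

Second, we reveal to the estimator everything contained in the tensor of order one. What remains is a problem of the same form on a smaller sphere. Repeating this operation reproduces (3) and makes the remaining first-order signal as weak as we wish.

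Third, we bound the correlations of polynomials with all tensor powers of the remaining direction simultaneously. Integration by parts gives a closed recursion for these correlations, and (4) is the condition under which it keeps them small. The error terms are controlled by the ratio of the degree to the dimension, which is why the degree may be proportional to $d$.

### 3.4 Matched noise responses

If $Q=N(0,1)$, then $\xi(t)=\rho^2t/(1-\rho^2t)$. Hence $m$ is the smallest solution in $[0,1)$ of
$$H(m):=\frac{m(1-\rho^2m)^2}{1-m}=\alpha\rho^2,\tag{5}$$
and $m=1$ if there is none. For $\rho^2\ge8/9$, put
$$m_c=\frac{3-\sqrt{9-8/\rho^2}}4,\qquad \alpha_c=H(m_c)/\rho^2 .$$

**Corollary 3.3.** *Assume (1) and $Q=N(0,1)$. If $S\ge8$, assume also that $\alpha\ne\alpha_c$. For every $\varepsilon>0$ there are $D_0$ and $c>0$ such that, for all large $d$,*
$$\Big|\inf_{f\in\mathcal P_D}R(f)-(1-m)\Big|\le\varepsilon\qquad\text{whenever } D_0\le D\le cd .$$
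*The function $m(\alpha)$ is continuous if $S\le8$ and jumps at $\alpha_c$ if $S>8$. If $\sigma=0$, then $\alpha_c=1/4$ and*
$$1-m=\begin{cases}(1+\sqrt{1-4\alpha})/2,&\alpha<1/4,\\0,&\alpha>1/4.\end{cases}$$

*Proof.* The derivative $H'(t)$ has the sign of $1-3\rho^2t+2\rho^2t^2$, and (4) is equivalent to $H'(m)>0$. The discriminant is $9\rho^4-8\rho^2$. So $H$ is strictly increasing when $\rho^2\le8/9$, that is, when $S\le8$. Otherwise $H$ has a local maximum at $m_c$. At the smallest solution of (5), $H'$ vanishes only when $\alpha=\alpha_c$. Apply Theorems 3.1 and 3.2, noting that the lower bound is trivial if $m=1$. For $\rho=1$, equation (5) reads $m(1-m)=\alpha$. ∎

For comparison, $\|X^TX/n-I\|_{\rm op}\to0$ in probability. Every ridge estimator with nonnegative penalty therefore has asymptotically the direction of $X^Ty$, which is $v_1$ for $g_0(y)=y$. By Section S1, its best multiple has limiting loss $1-m_1=1/(1+\alpha\rho^2)$. This is strictly larger than $1-m$.

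### 3.5 Unrestricted estimators

**Theorem 3.4.** *Assume (1) and $Q=N(0,1)$.*

*(a) If $S\le8$, the infimum of $R$ over all estimators converges to $1-m$.*

*(b) There is an absolute constant $C$ such that, if $0<\sigma\le1/2$ and $\alpha>C\sigma\log(3/\sigma)$, an exhaustive search has $\limsup R\le16\sigma^2/\rho^2$. If $\sigma=0$, the data determine $\theta$ almost surely on the event that at least $d+1$ observations are genuine.*

Since $m$ increases with $\rho$, we have $m<1/2$ for every $\rho$ when $\alpha<1/4$. Thus the gap between polynomials and exhaustive search persists for small positive $\sigma$.

### 3.6 Other noise responses

With zero responses, $\xi'\equiv\infty$ and $m=1$. This is expected, because such observations can be recognised and removed.

For $Q=N(0,\sigma^2)$, the answer depends on $S$. If $S\ge1$, then $a_1=\infty$, so $m=1$ for every $\alpha>0$. If $S<1$, Mehler's formula identifies $\sum_{p\ge0}a_pt^p$ with $\mathrm E\exp(SZZ')$, where $Z,Z'$ are standard normal with correlation $t$. This gives
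$$\xi'(t)=\frac{S(1-St)}{\{(1-St)^2-S^2\}^{3/2}}\qquad\text{for } St<1-S,$$
and $\xi'(t)=\infty$ for larger $t$.

For $1/2\le S<1$, the supremum of $t/\{(1-t)\xi'(t)\}$ over $[0,1)$ is finite. Once $\alpha$ exceeds it, $m=1$, and Theorem 3.1 makes the error arbitrarily small even though $\sigma>0$.

## 4 Discussion

With matched noise responses, rescaling least squares carries out only the first step of (3). The later steps use the current fit to give more weight to observations that appear genuine. For $S\le8$, this extracts all the information relevant to the test error. For larger $S$ it can stop at an intermediate fixed point, and Theorem 3.2 shows that polynomials of very high degree stop there too.

Theorem 3.2 is a statement about polynomials. It is evidence of computational hardness, but it does not cover all efficient algorithms. Lattice methods, for example, beat polynomial lower bounds in some other error-free problems (Zadik et al. 2022). We have not proved the lower bound at $\alpha=\alpha_c$, or determined the unrestricted optimal error when $S>8$. Our proofs also use Gaussian predictors with known covariance.

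Lemmas S3 and S4 do not involve regression. They apply to any mixture of spiked Gaussian tensors with a uniform spherical signal, and may be useful in other estimation problems.

## Supplementary Material

### S1 Proof of Theorem 3.1

Write $\mathrm E_0$ for expectation when $y\sim Q$ is independent of $s\sim N(0,I_t)$. For $c\in\mathbb R^t$ with $q=\|c\|^2<1$, define
$$\ell_c(g)=\frac{\rho\,\mathrm E\{g(y,s)(y-\rho c^Ts)\}}{1-\rho^2q}=\rho\,\mathrm E\,\partial_yg(y,s),$$
where now $s\sim N(0,I_t)$ and $y\mid s\sim N(\rho c^Ts,1-\rho^2q)$. The second form shows that, if $g$ depends only on $y,s_1,\dots,s_j$, then $\ell_c(g)$ depends only on $c_1,\dots,c_j$.

Suppose $V$ is fixed, has orthonormal columns, and satisfies $V^T\theta=c$. Let $P$ project onto their orthogonal complement. For a genuine observation, Gaussian regression of $Px$ on $(y,V^Tx)$ gives
$$P\,\mathrm E\{g(y,V^Tx)x\}=\ell_c(g)\,P\theta.\tag{S1}$$

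Starting from $q_0=0$, define recursively
$$\gamma_t=\sqrt\alpha\,\ell_{(c_1,\dots,c_t)}(g_t),\qquad c_{t+1}=\frac{\gamma_t(1-q_t)}{\sqrt{1+\gamma_t^2(1-q_t)}},\qquad q_{t+1}=q_t+c_{t+1}^2 .$$
Then $(1-q_{t+1})^{-1}=(1-q_t)^{-1}+\gamma_t^2$, and so
$$\frac{q_{t+1}}{1-q_{t+1}}=\sum_{j\le t}\gamma_j^2.\tag{S2}$$

**Lemma S1.** *In (2), $\theta^Tv_j\to c_j$ in probability for each $j\le T$.*

*Proof.* Condition on $\theta$ and on which observations are genuine. We may assume that the number of genuine observations is $(1+o(1))\nu n$. By (1), both groups are then much larger than $d$.

Uniformly over matrices $V$ with at most $T$ columns, each of norm at most 2, the following averages differ from their expectations by $o_p(1)$:

- the average of $g_jg_l(y_i,V^Tx_i)$ over the noise observations;
- the average of $g_t(y_i,V^Tx_i)x_i$ over the genuine observations, in Euclidean norm.

To see this, take a $\delta$-net for $V$ and for a unit test vector. It has $\exp\{O(d\log(1/\delta))\}$ points. In a group of size $n'$, a deviation of size $\delta$ at one point has probability at most $2e^{-c\delta^2n'}$, since the summands are sub-Gaussian. Moving off the net costs $O(\delta)$, because the group's design matrix has operator norm at most $2\sqrt{n'}$ with probability tending to one.

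Now condition also on all responses and all genuine rows. The matrix $A$ of noise rows is still standard Gaussian. Let $\mathbf u_t$ be the vector of values of $g_t$ on the noise rows. The algorithm sees $A$ only through
$$A^T\mathbf u_0,\quad Av_1,\quad A^T\mathbf u_1,\quad Av_2,\ \dots,$$
and each multiplying vector is determined by the earlier products. Given these products, the block of $A$ orthogonal to the queried vectors on both sides is standard Gaussian. This follows by induction from rotation invariance, and is the conditioning argument of Bolthausen (2014) and Bayati and Montanari (2011).

Write $\mathbf u_t=\sum_{j<t}k_j\mathbf u_j+\mathbf u_t^\perp$, with $\mathbf u_t^\perp$ orthogonal to the earlier vectors. The first uniform law gives $k_j\to0$ and $\|\mathbf u_t^\perp\|^2/n\to1$ in probability. By the conditioning argument,
$$P_tA^T\mathbf u_t=\sum_{j<t}k_jP_tA^T\mathbf u_j+\|\mathbf u_t^\perp\|P_t\zeta,$$
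where $\zeta\sim N(0,I_d)$ is independent of the past. Inductively,
$$\|P_tA^T\mathbf u_j\|\le\|P_jA^T\mathbf u_j\|=O_p(\sqrt{nd}).$$

The second uniform law and (S1) give the contribution of the genuine rows. Since $\nu n/\sqrt{nd}\to\sqrt\alpha$, the induction hypothesis yields
$$z_t=\gamma_tP_t\theta+d^{-1/2}P_t\zeta+o_p(1).$$
Hence $\theta^Tz_t\to\gamma_t(1-q_t)$ and $\|z_t\|^2\to1+\gamma_t^2(1-q_t)$. ∎

The loss of $\hat\theta=\sum c_jv_j$ is bounded, so $R(\hat\theta)\to1-q_T$.

*Choice of the functions.* Put $\bar s=c^Ts/\sqrt q$. By Mehler's formula, the conditional density of $y$ given $s$ is
$$\varphi(y)\sum_{k\ge0}(\rho\sqrt q)^kh_k(y)h_k(\bar s),$$
where $\varphi$ is the standard normal density. Also $-(h_k\varphi)'=\sqrt{k+1}\,h_{k+1}\varphi$. It follows that $\ell_c(g)$ is the integral of $g\psi$ against $\Phi\otimes N(0,I_t)$, where
$$\psi=\sum_{p\ge1}\sqrt p\,\rho^pq^{(p-1)/2}h_p(y)h_{p-1}(\bar s).$$
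For $q=0$, this means $\psi=\rho y$.

Bounded Lipschitz functions are dense in $L^2$ of any finite Borel measure on Euclidean space. Therefore
$$\sup_g\frac{\ell_c(g)^2}{\mathrm E_0g^2}=\mathrm E_0(w\psi)^2=\xi'(q).$$
If $w$ does not exist, the signed measure defining $\ell_c$ is not absolutely continuous with respect to $Q\otimes N(0,I_t)$, and the supremum is infinite, as required.

Fix $\delta>0$. At step $t$, choose $g$ for which this ratio is at least $\min\{\xi'(q_t),1/\delta\}-\delta$. Obtain $g_t$ by orthonormalising $g$ against $g_0,\dots,g_{t-1}$, first perturbing $g$ if the remainder has norm zero. Then (S2) and the Cauchy–Schwarz inequality give
$$\frac{q_{t+1}}{1-q_{t+1}}=\alpha\sum_{j\le t}\ell_{(c_1,\dots,c_t)}(g_j)^2\ge\alpha\big[\min\{\xi'(q_t),1/\delta\}-\delta\big].$$
The function $\xi'$ is nondecreasing and left-continuous. By induction, $\liminf_{\delta\to0}q_t\ge m_t$. Taking $T$ large and $\delta$ small proves the first assertion.

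*Polynomial version.* If $Q=N(0,1)$, then $\psi$ is square integrable, so we may choose the $g_t$ to be polynomials. Replace the normalisation in (2) by
$$v_{t+1}=\{1+\gamma_t^2(1-q_t)\}^{-1/2}\Big(\prod_{j\le t}\|v_j\|^2\Big)z_t .$$
The $v_j$ remain mutually orthogonal, and the product clears the denominators in $P_t$. Thus $\hat\theta$ is a polynomial of bounded degree.

Given $\theta$ and the group labels, the data are jointly Gaussian. For polynomials of bounded degree in Gaussian variables, boundedness in probability implies boundedness of every moment. This follows from hypercontractivity and the Paley–Zygmund inequality (Janson 1997).

Suppose inductively that $\|v_j\|\to1$ in probability for $j\le t$. All moments of $\|v_j\|^2$ are then bounded. Within a group of size $n'$ with design matrix $X'$, exchangeability gives
$$\mathrm E(x_i^Tv_j)^2\le\mathrm E\{\|X'\|_{\rm op}^2\|v_j\|^2\}/n'=O(1).$$
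So all moments of $x_i^Tv_j$ are bounded too. Truncating the arguments of $g_0,\dots,g_t$ at a high level therefore changes their values arbitrarily little in mean square within each group. By Cauchy–Schwarz and the operator norm bound, both laws of large numbers continue to hold at the vectors actually selected.

The rest of Lemma S1 is unchanged and gives $\|v_{t+1}\|\to1$. The moment bounds then give convergence of the conditional mean loss to $1-q_T$.

Finally, the number of genuine observations differs from $\nu n$ by more than $(\nu n)^{3/4}$ with probability at most $2\exp(-cn^{1/4})$. The conditional mean loss is always at most $n^{O(1)}$, so this event is negligible. ∎

### S2 Reduction to Gaussian tensors

Fix an integer $D\ge1$, and let $K(t)=\sum_{p=1}^D\kappa_pt^p$ have nonnegative coefficients. In the *tensor model* $(N,K)$, the vector $\omega$ is uniform on the unit sphere of $\mathbb R^N$, and we observe
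$$Y_p=\sqrt{\kappa_p}\,\omega^{\otimes p}+W_p,\qquad p=1,\dots,D.$$
All entries of the $W_p$ are independent standard normal variables.

Give each entry of $Y_p$ *weight* $p$. The weight of a monomial is the sum of the weights of its factors, and the weight of a polynomial is the largest weight of its monomials. Let $r(N,K)$ be the least value of $\mathrm E\|f-\omega\|^2$ over polynomials $f$ of weight at most $D$.

We use the following *merging rule* twice. Suppose several copies of $\omega^{\otimes p}$ are observed in independent noise. An orthogonal change of variables turns them into pure noise and one copy whose strength $\kappa_p$ is the sum of their strengths. Averaging an estimator over pure noise increases neither its weight nor its error. So the least error is $r(N,K)$ with the summed strengths. In particular, $r$ is nonincreasing in each $\kappa_p$.

**Lemma S2.** *Let $\Lambda=n\nu^2/(1-\nu)$ and $\xi_D(t)=\sum_{p=1}^Da_pt^p$, and suppose that these coefficients are finite. Then*
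$$\inf_{f\in\mathcal P_D}R(f)\ge r(d,\Lambda\xi_D).$$

This is a one-sided comparison for estimation, in the spirit of the channel universality results of Lesieur et al. (2015) and Kunisky (2025).

*Proof.* Let $R(f)<\infty$. Multiplying $f$ by the indicator that all its coefficients are at most $L$ in absolute value changes it negligibly in $L^2$ as $L\to\infty$. Bounded coefficients can be approximated in $L^4$ by finite sums of products of bounded functions of single responses.

We may therefore assume that there are bounded functions $\chi_0=1,\chi_1,\dots,\chi_k$, orthonormal in $L^2(Q)$, such that $f$ is a linear combination of products
$$\prod_{i=1}^nh_{\mu_i}(x_i)\chi_{l_i}(y_i),\qquad\sum_i|\mu_i|\le D .$$
Here the $h_\mu$ are the orthonormal multivariate Hermite polynomials.

Let $F_i$ be the vector of the features $h_\mu(x_i)\chi_l(y_i)$ with $|\mu|\le D$ and $(\mu,l)\ne(0,0)$. Then $f$ is affine in each $F_i$ separately. For a noise observation, $F_i$ has mean zero and identity covariance. The law of total variance therefore gives
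$$\mathrm{Cov}(F_i\mid\theta)\succeq(1-\nu)I .$$

For a genuine observation, $\mathrm E\{h_p(x^T\theta)\mid y\}=\rho^ph_p(y)$. Hence the entry $(\mu,l)$ of $\mathrm E(F_i\mid\theta)$, with $p=|\mu|$, is
$$\nu\rho^p\Big(\int h_p\chi_l\,d\Phi\Big)\sqrt{p!/\mu!}\;\theta^\mu.\tag{S3}$$

Replace the $F_i$, one at a time, by conditionally independent Gaussian vectors with the same means and covariance $(1-\nu)I$. At each replacement, condition on $\theta$ and the other vectors. Since $f$ is affine in $F_i$, its conditional mean is unchanged and its conditional variance does not increase. So its error does not increase.

The numbers $\sqrt{p!/\mu!}\,\theta^\mu$ are the coordinates of $\theta^{\otimes p}$ in an orthonormal basis of symmetric tensors. After adjoining pure noise, each triple $(i,l,p)$ with $p\ge1$ therefore supplies a noisy copy of $\theta^{\otimes p}$. By (S3) and Bessel's inequality, the total strength of order $p$ is at most $\Lambda a_p$. The entries with $p=0$ are independent of $\theta$ and can be averaged out. The resulting polynomial has weight at most $D$, and the merging rule completes the proof. ∎

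### S3 Removing the first-order signal

**Lemma S3.** *In the tensor model $(N,K)$, let $v=Y_1/\|Y_1\|$ and $\tau=(\omega^Tv)^2$. Put $\tilde K(t)=K(t)-\kappa_1t$ and*
$$K^\tau(t)=\tilde K\{\tau+(1-\tau)t\}-\tilde K(\tau).$$
*Then*
$$r(N,K)\ge\mathrm E\{(1-\tau)\,r(N-1,K^\tau)\}.$$
*Moreover, $\tau-\kappa_1/(\kappa_1+N)\to0$ in probability as $N\to\infty$, uniformly in $\kappa_1$.*

*Proof.* Condition on $Y_1$ and $\omega^Tv$. The likelihood of $Y_1$ depends on $\omega$ only through $\omega^Tv$. Thus
$$\omega=(\omega^Tv)v+\sqrt{1-\tau}\,\omega',$$
with $\omega'$ conditionally uniform on the unit sphere of $v^\perp$.

Express each $Y_p$, $p\ge2$, in an orthonormal basis whose first vector is $v$. For each $j\le p$, it splits into $\binom pj$ noisy copies of $\omega'^{\otimes j}$, each of strength $\kappa_p\tau^{p-j}(1-\tau)^j$. The total strength of order $j\ge1$ is the coefficient of $t^j$ in $K^\tau$. The blocks of order zero are conditionally independent of $\omega'$ and can be averaged out.

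Since $j\le p$, this change of variables does not increase the weight of a polynomial. Discard the error in the direction $v$ and apply the merging rule.

For the last assertion, write
$$\tau=\frac{(\sqrt{\kappa_1}+Z)^2}{(\sqrt{\kappa_1}+Z)^2+\chi^2_{N-1}},$$
with $Z$ standard normal. ∎

### S4 Polynomials cannot amplify a weak first-order signal

**Lemma S4.** *Let $K(t)=N\sum_pb_pt^p$ and $0<u<1$, and put*
$$A=\sum_ppb_pu^{p-2},\qquad B=\sum_pp^2b_pu^{p-2}.$$
*Suppose that $0<\eta<1$ satisfies*
$$\frac{\sqrt\eta}u+\frac{\sqrt{A+\eta B}+\sqrt{\eta B}}{1-\eta}\le1.\tag{S4}$$
*If $D+2\le\eta N$, then $r(N,K)\ge1-u$.*

*Proof.* Let $\Pi_k$ be the $L^2$ projection onto polynomials in $Y$ of weight at most $k$, applied entrywise. Set $\Pi_k=0$ for $k<0$, and define
$$M_j(k)=\mathrm E\|\Pi_k\omega^{\otimes j}\|^2 .$$
Then $r(N,K)=1-M_1(D)$, and $M_0(k)\le1$. We prove that
$$M_j(k)\le u^j\qquad\text{whenever } j+k+1\le\eta N.\tag{S5}$$

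*Three identities.* For a symmetric tensor $U$ of order $p-1$, let $\iota_aU$ be the sum of the $p$ tensors obtained by inserting the $a$th basis vector in each possible position. Then
$$\partial_a\omega^{\otimes p}=\iota_a\omega^{\otimes(p-1)},\qquad\|\iota_aU\|\le p\|U\|,\qquad\sum_{a=1}^N\|\iota_aU\|^2=p(N+p-1)\|U\|^2.\tag{S6}$$
In the last sum, each of the $p$ diagonal terms contributes $N\|U\|^2$, and each of the $p(p-1)$ cross terms contributes $\|U\|^2$.

Index the entries of all the observed tensors by tuples $J$, and let $|J|$ be the length of $J$. For a polynomial vector field $V=(V_J)$, put $\delta(V)=\sum_J(V_JW_J-\partial_JV_J)$. Gaussian integration by parts, conditionally on $\omega$, gives
$$\mathrm E\langle V,\nabla f\rangle=\mathrm E\{\delta(V)f\},\qquad\mathrm E\,\delta(V)^2=\mathrm E\|V\|^2+\mathrm E\sum_{J,J'}\partial_JV_{J'}\,\partial_{J'}V_J.\tag{S7}$$

If $U$ has weight at most $k$ in $Y$, then given $\omega$ it has weight at most $k$ in $W$. Expanding it in Hermite polynomials of $W$ gives
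$$\sum_J|J|\,\mathrm E\|\partial_JU\|^2\le k\,\mathrm E\|U\|^2.\tag{S8}$$

*The recursion.* Let $j\ge1$. By duality, $M_j(k)^{1/2}$ is the supremum of $\mathrm E\langle\omega^{\otimes j},f\rangle$ over tensor-valued polynomials $f$ of weight at most $k$ with $\mathrm E\|f\|^2=1$. Index the entries of $f$ by $(a,I)$, where $I$ has length $j-1$. Write $\omega^I$ for the corresponding entry of $\omega^{\otimes(j-1)}$.

Integration by parts on the sphere gives, for smooth $G$,
$$(N-1)\mathrm E(\omega_aG)+\mathrm E(\omega_a\,\omega^T\nabla G)=\mathrm E\,\partial_aG .$$
Apply this to $G=\omega^I\,\mathrm E(f_{aI}\mid\omega)$, regarded as a polynomial in $\omega$, and sum over $(a,I)$. Writing $\nabla_p$ for the gradient in $Y_p$, we obtain
$$(N+j-2)\,\mathrm E\langle\omega^{\otimes j},f\rangle=T_1+T_2-T_3,$$
where
$$\begin{aligned}
T_1&=\sum_{a,I}\mathrm E\{(\partial_a\omega^I)f_{aI}\},\\
T_2&=\sum_{a,I,p}\sqrt{Nb_p}\;\mathrm E\langle\omega^I\iota_a\omega^{\otimes(p-1)},\nabla_pf_{aI}\rangle,\\
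T_3&=\sum_{a,I,p}p\sqrt{Nb_p}\;\mathrm E\langle\omega_a\omega^I\omega^{\otimes p},\nabla_pf_{aI}\rangle .
\end{aligned}$$

The term $T_1$ vanishes for $j=1$. For $j\ge2$, we may replace $\omega^{\otimes(j-2)}$ in it by its projection under $\Pi_k$, which is symmetric. By (S6),
$$T_1^2\le(j-1)(N+j-2)M_{j-2}(k).$$

The entries of $\nabla_pf$ have weight at most $k-p$. In $T_2$ we may therefore replace $\omega^{\otimes(j+p-2)}$ by $U_p=\Pi_{k-p}\omega^{\otimes(j+p-2)}$. Let $U_{p,I}$ be the slice of $U_p$ whose first indices are $I$. Let $V^{aI}$ be the field whose block of order $p$ is $\sqrt{Nb_p}\,\iota_aU_{p,I}$. By (S7) and Cauchy–Schwarz,
$$T_2^2\le\sum_{a,I}\mathrm E\,\delta(V^{aI})^2 .$$
By (S6),
$$\sum_{a,I}\mathrm E\|V^{aI}\|^2=N\sum_pb_p\,p(N+p-1)M_{j+p-2}(k-p).$$

To bound the second term in (S7), note that $V^{aI}_J=0$ unless $J$ contains $a$. So only pairs $J,J'$ that both contain $a$ contribute. Consequently
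$$\sum_{J,J'}\partial_JV^{aI}_{J'}\,\partial_{J'}V^{aI}_J\le\sum_{J\ni a}\|\partial_JV^{aI}\|^2\le N\sum_{J\ni a}\sum_pp^2b_p\|\partial_JU_{p,I}\|^2 .$$
When we sum over $a$, each $J$ is counted at most $|J|$ times. Summing also over $I$ and using (S8), we obtain
$$T_2^2\le N\sum_pb_p\{Np+(k+1)p^2\}M_{j+p-2}(k-p).$$

In $T_3$, replace $\omega^{\otimes(j+p)}$ by its projection under $\Pi_{k-p}$. For any field $V$ of weight at most $k$, (S7) and (S8) give $\mathrm E\,\delta(V)^2\le(k+1)\mathrm E\|V\|^2$. Hence
$$T_3^2\le(k+1)N\sum_pp^2b_pM_{j+p}(k-p).$$

*The induction.* Prove (S5) by induction on $k$ and, for fixed $k$, on $j$. The three bounds involve the pairs
$$(j-2,k),\qquad(j+p-2,k-p),\qquad(j+p,k-p).$$
Each comes earlier in the induction, and none has a coordinate sum larger than $j+k$. Terms with $p>k$ vanish.

We have $j\le\eta N$ and $k+1\le\eta N$, and also $N/(N+j-2)\le1/(1-\eta)$. The induction hypothesis therefore gives
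$$M_j(k)^{1/2}\le u^{j/2}\left\{\frac{\sqrt\eta}u+\frac{\sqrt{A+\eta B}+\sqrt{\eta B}}{1-\eta}\right\}\le u^{j/2}.$$
This proves (S5). Take $j=1$ and $k=D$. ∎

### S5 Proof of Theorem 3.2

Take $D=\lfloor cd\rfloor$, where $c>0$ is chosen below. Then $\Lambda/d\to\alpha$. Also, $\xi_D$ and its derivatives converge uniformly to those of $\xi$ on an interval $[0,m']$ with $m'>m$.

Start from the model $(d,\Lambda\xi_D)$ of Lemma S2, and apply Lemma S3 $T$ times. Let $\tau_t$ be the value of $\tau$ at step $t$. Define random variables by $q_0=0$ and $1-q_{t+1}=(1-q_t)(1-\tau_t)$. Substitution in the definition of $K^\tau$ shows by induction that the model after $t$ steps is $(d-t,K_t)$, where
$$K_t(z)=\Lambda\big[\xi_D\{q_t+(1-q_t)z\}-\xi_D(q_t)-\xi_D'(q_{t-1})(1-q_t)z\big].$$
For $t=0$, the symbol $\xi_D'(q_{-1})$ means zero. Thus
$$\inf_{f\in\mathcal P_D}R(f)\ge\mathrm E\{(1-q_T)\,r(d-T,K_T)\}.\tag{S9}$$

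The linear coefficient of $K_t$ is $\Lambda(1-q_t)\{\xi_D'(q_t)-\xi_D'(q_{t-1})\}$. The last assertion of Lemma S3 gives, inductively,
$$\frac1{1-q_{t+1}}=\frac1{1-q_t}+\alpha\{\xi'(q_t)-\xi'(q_{t-1})\}+o_p(1).$$
Summing over $t$ and comparing with (3), we get $q_t\to m_t$ in probability for each fixed $t$.

By (4), we can choose $0<u<\min(\varepsilon,1)$ so small that $m+(1-m)u<m'$ and
$$\frac{\alpha(1-m)}u\big[\xi'\{m+(1-m)u\}-\xi'(m)\big]<1.\tag{S10}$$
For the model $(d-T,K_T)$, the quantity $A$ in Lemma S4 is
$$A=\frac{K_T'(u)}{(d-T)u}=\frac{\Lambda(1-q_T)}{(d-T)u}\big[\xi_D'\{q_T+(1-q_T)u\}-\xi_D'(q_{T-1})\big].$$
As $d\to\infty$ and then $T\to\infty$, this tends to the left side of (S10). The quantity $B=A+K_T''(u)/(d-T)$ also has a finite limit. Neither limit depends on $c$.

Fix a large $T$ and then a small $\eta$, so that (S4) holds with probability tending to one. Set $c=\eta/2$. For large $d$ we have $D+2\le\eta(d-T)$. Lemma S4 and (S9) now give
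$$\liminf\inf_{f\in\mathcal P_D}R(f)\ge(1-m_T)(1-u)\ge1-m-\varepsilon.\qquad∎$$

### S6 Proof of Theorem 3.4

*(a)* We use an area argument of the kind developed by Méasson et al. (2008) and Deshpande and Montanari (2014).

Let $I_k$ be the mutual information between $\theta$ and the first $k$ observations. Let $1-\bar m_k$ be the corresponding Bayes error. Put $k(a)=\lfloor ad(1-\nu)/\nu^2\rfloor$. Theorem 3.1 gives
$$\liminf\bar m_{k(a)}\ge m(a)\qquad\text{for every } a>0 .$$

Relative to the law of a noise observation, one observation has density $1-\nu+\nu L_\theta$. By Mehler's formula,
$$\langle L_\theta-1,L_{\theta'}-1\rangle=\xi(\theta^T\theta').$$
This density and its posterior average are both at least $1-\nu$, and $(x\log x)''\le1/(1-\nu)$ on that range. The increment $I_{k+1}-I_k$ is the expected Kullback–Leibler divergence between them. If $\theta'$ is an independent posterior draw, it follows that
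$$I_{k+1}-I_k\le\frac{\nu^2}{2(1-\nu)}\{\xi(1)-\mathrm E\,\xi(\theta^T\theta')\}\le\frac{\nu^2}{2(1-\nu)}\{\xi(1)-\xi(\bar m_k)\}.\tag{S11}$$
The last step uses $\mathrm E\,\theta^T\theta'=\bar m_k$ and the convexity of $\xi$ on $[-1,1]$.

In the other direction, fix $a>0$ and $0<t<\sqrt{m(a)}$. Lemma S1 supplies a unit vector, computed from $k(a)$ observations, whose inner product with $\theta$ exceeds $t$ with probability tending to one. For a vector independent of $\theta$, that event has probability $(1-t^2)^{d/2+o(d)}$. Data processing for the Kullback–Leibler divergence gives
$$\liminf 2I_{k(a)}/d\ge-\log\{1-m(a)\}.\tag{S12}$$

Suppose that $\bar m_n$ exceeds $m(\alpha)$ by a fixed amount along a subsequence. The sequence $\bar m_k$ is nondecreasing, and $m$ is continuous because $S\le8$. So a fixed excess persists on an interval to the right of $\alpha$. Sum (S11), apply Fatou's lemma, and use (S12). For some $\delta>0$ and all large $a$, we obtain
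$$-\log\{1-m(a)\}+\delta\le\int_0^a\{\xi(1)-\xi(m(b))\}\,db .$$

Integrate by parts, using $b\,\xi'(m(b))=m(b)/\{1-m(b)\}$. The right side equals
$$a\{\xi(1)-\xi(m(a))\}-m(a)-\log\{1-m(a)\}.$$
As $a\to\infty$, we have $m(a)\to1$ and
$$a\{\xi(1)-\xi(m(a))\}=m(a)\,\frac{\xi(1)-\xi(m(a))}{\{1-m(a)\}\,\xi'(m(a))}\to1 .$$
This forces $\delta\le0$, a contradiction.

*(b)* Take a $\sigma$-net of the unit sphere with at most $(3/\sigma)^d$ points. Choose the point $v$ of the net that maximises
$$\mathcal N(v)=\#\{i:|y_i-\rho x_i^Tv|\le\sigma\}.$$

A noise observation is counted with a probability that is at most $\sigma$ and does not depend on $v$. For a genuine observation, the residual has variance $\sigma^2+\rho^2\|v-\theta\|^2$. It is counted with probability at least $1/2$ if $\|v-\theta\|\le\sigma$, and at most $1/5$ if $\rho\|v-\theta\|\ge4\sigma$. The mean counts in these two cases differ by at least $3\nu n/10$.

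Bernstein's inequality gives
$$\Pr\{|\mathcal N(v)-\mathrm E(\mathcal N(v)\mid\theta)|>\nu n/8\}\le2\exp\{-cn\nu^2/(\sigma+\nu)\}.$$
If $\alpha>C\sigma\log(3/\sigma)$, a union bound over the net shows that $\|v-\theta\|\le4\sigma/\rho$ with probability tending to one. The loss is bounded, so the claim follows.

Finally, let $\sigma=0$. Almost surely, any $d$ rows determine a unique exact linear fit, and that fit misses every other row that is a noise observation. Hence a set of $d+1$ rows has an exact linear fit only if all of them are genuine. In that case the fitted coefficient vector is $\theta$. ∎

## References

Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019), Optimal errors and phase transitions in high-dimensional generalized linear models, *Proceedings of the National Academy of Sciences* 116.

Bayati, M. and Montanari, A. (2011), The dynamics of message passing on dense graphs, with applications to compressed sensing, *IEEE Transactions on Information Theory* 57.

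Bolthausen, E. (2014), An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model, *Communications in Mathematical Physics* 325.

Celentano, M., Montanari, A. and Wu, Y. (2020), The estimation error of general first order methods, *Conference on Learning Theory*.

Compton, S. and Schramm, T. (2026), Algorithms for adaptive and heteroskedastic linear regression at the computational threshold, arXiv:2608.18402.

Deshpande, Y. and Montanari, A. (2014), Information-theoretically optimal sparse PCA, *IEEE International Symposium on Information Theory*.

Diakonikolas, I., Gao, C., Kane, D. M., Lafferty, J. and Pensia, A. (2025), Information-computation tradeoffs for noiseless linear regression with oblivious contamination, *Advances in Neural Information Processing Systems*.

Diakonikolas, I., Gao, C., Kane, D. M., Pensia, A. and Xie, D. (2026), Robust regression with adaptive contamination in response: optimal rates and computational barriers, arXiv:2604.04228.

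Janson, S. (1997), *Gaussian Hilbert Spaces*, Cambridge University Press.

Kunisky, D. (2025), Low coordinate degree algorithms I: universality of computational thresholds for hypothesis testing, *Annals of Statistics* 53.

Lesieur, T., Krzakala, F. and Zdeborová, L. (2015), MMSE of probabilistic low-rank matrix estimation: universality with respect to the output channel, *Allerton Conference*.

Méasson, C., Montanari, A. and Urbanke, R. (2008), Maxwell construction: the hidden bridge between iterative and maximum a posteriori decoding, *IEEE Transactions on Information Theory* 54.

Montanari, A. and Wein, A. S. (2025), Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation, *Probability Theory and Related Fields* 191.

Rangan, S. (2011), Generalized approximate message passing for estimation with random linear mixing, *IEEE International Symposium on Information Theory*.

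Schramm, T. and Wein, A. S. (2022), Computational barriers to estimation from low-degree polynomials, *Annals of Statistics* 50.

Sohn, Y. and Wein, A. S. (2025), Sharp phase transitions in estimation with low-degree polynomials, *Symposium on Theory of Computing*.

Ullah, I. and Welsh, A. H. (2024), On the effect of noise on fitting linear regression models, arXiv:2408.07914.

Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022), Lattice-based methods surpass sum-of-squares in clustering, *Conference on Learning Theory*.
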